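# The Instability Window of ADAM with a Calibrated Adaptive Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive gradient methods (AGMs) give every coordinate its own adaptive learning rate (A-LR). Tong, Liang and Bi proposed to reduce the anisotropy of the A-LR with an activation function such as *softplus*. We ask whether the remaining anisotropy can prevent convergence on typical data, and how this depends on the activation. We answer the question for least squares with $n$ random inputs in dimension $d$, symmetric label noise and a vanishing base learning rate. The answer depends on one explicit number $\tau<1$. If $\tau^2<d/n<\tau^{-2}$, then for all but a vanishing fraction of large data sets, the loss converges to its minimum with probability zero, from every initialization. On both sides of this window the method converges locally. The window is nonempty for ADAM and for its softplus variant SADAM, for all values of their hyper-parameters. Its width is of order $(1-\beta_2)^2$ as $\beta_2\to1$, yet nearly sparse features make it arbitrarily wide at any fixed $\beta_2>0$.

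## 1 Introduction

AGMs minimize a finite sum $f$ on $\mathbb R^d$ using stochastic gradients $g_t$. A large family of them has the form

$$
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad x_{t+1}=x_t-\frac{\eta_t}{\phi(\sqrt{v_t})}\odot m_t, \tag{1}
$$

with $m_0=v_0=0$ and $\beta_1,\beta_2\in[0,1)$. Here $\eta_t$ is the base learning rate (B-LR) and $1/\phi(\sqrt{v_t})$ is the A-LR. ADAM (Kingma and Ba, 2015) uses $\phi(s)=s+\epsilon$. Tong et al. (2019) observed that its A-LR is highly anisotropic, and suggested taking $\phi$ to be an activation function. Their method SADAM uses $\phi(s)=\beta^{-1}\log(1+e^{\beta s})$. Their analysis sees $\phi$ only through the range of the A-LR. It also assumes $v_t\ge v_{t-1}$, which (1) does not satisfy.

The familiar failures of (1) have two causes. The first is skewed gradient noise, which moves the equilibrium away from the minimizer in specially constructed examples (Reddi et al., 2018; Heilman and Mohanty, 2026). Dereich and Jentzen (2024) describe this equilibrium as a zero of a mean vector field. Dereich et al. (2025) show, for a simple quadratic with additive noise, that symmetry of the noise is what restores convergence to the minimizer. Taking $\beta_2$ close to one gives convergence to a neighborhood (Zhang et al., 2022). The second cause is a B-LR that is too large (Bock and Weiß, 2019; Loh et al., 2026).

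We remove both causes and draw the data at random. The minimizer is then an exact equilibrium, but it need not be stable. The closest earlier mechanism comes from adaptive filtering, where Sethares et al. (1988) destabilized the signed-regressor algorithm with specially chosen inputs. Karimireddy et al. (2019) also constructed least squares problems on which signSGD fails. On the random matrix side, Akemann et al. (2021) found the elliptic limiting spectrum of a product of two correlated complex Gaussian matrices. The edge in our Theorem 3 is the left end of their ellipse. Their result does not apply directly, because our matrices are non-Gaussian and have dependent entries, and because stability also requires the absence of outliers.

We make three contributions.

- We compute the Jacobian of the mean dynamics of (1) at the minimizer. It is governed by an *effective A-LR* that combines the activation with both momenta.
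- We locate the left edge of its spectrum and deduce a sharp, two-sided window of ratios $d/n$ in which the actual iterates almost surely fail to converge to a minimizer. The window contains strongly convex problems and over-parameterized ones.
- We determine how calibration changes the window. A narrow range of the A-LR shrinks the window but does not close it. For long memory, its width is set by the logarithmic slope of the activation at the noise level.

## 2 Preliminary

**Notation.** Operations on vectors are element-wise. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $s_1\ge s_2\ge\cdots$ for singular values, and $W_1$ for the Wasserstein distance. The matrix $A\in\mathbb R^{n\times d}$ has rows $\mathbf a_i$ and columns $A_j$, and $N=\min(n,d)$. "With high probability" (w.h.p.) means with probability tending to one over $A$. The symbol $\mathbb P_A$ denotes probability over the algorithm's sampling, with $A$ fixed.

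**The Regression Problem.** Fix $x^*\in\mathbb R^d$ and $\sigma>0$. Every input $\mathbf a_i$ occurs twice in the data, with labels $\langle\mathbf a_i,x^*\rangle\pm\sigma$. The average squared loss is

$$
f(x)=\frac{\|r\|^2}{2n}+f^*,\qquad r=A(x-x^*),\qquad f^*=\frac{\sigma^2}{2}.
$$

Each step draws one example uniformly and independently, so

$$
g_t=(r_{t,i_t}+\sigma\xi_t)\,\mathbf a_{i_t},\qquad i_t\in\{1,\dots,n\},\quad \xi_t\in\{\pm1\}.
$$

The B-LR is $\eta_t=\eta t^{-\theta}$, with $\eta>0$ and $\theta\in(1/2,1]$. With this schedule, SGD satisfies $f(x_t)\to f^*$ almost surely for every $A$ and $x_1$.

**Assumption 1.** The activation $\phi:[0,\infty)\to(0,\infty)$ satisfies:

1. **Monotone.** It is continuous, nondecreasing and not constant.
2. **Analytic.** The function $\mu=1/\phi$ extends holomorphically to a sector $|\arg s|<\vartheta$ on which $\mu$ and $\mu'$ are bounded.
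3. **At most linear.** Its elasticity $\chi(s)=s\phi'(s)/\phi(s)$ is less than $1$ for $s>0$.

This covers $s+\epsilon$, $\sqrt{s^2+\epsilon^2}$, softplus, sigmoid and $\epsilon+\tanh s$.

**Assumption 2.** The entries of $A$ are i.i.d. with a fixed law $\nu$ that is symmetric, sub-Gaussian, atomless and of variance one. As $n\to\infty$, $d/n\to\gamma\in(0,\infty)$.

Both assumptions are in force throughout. Almost surely, $A$ has rank $N$ and no zero entry.

## 3 A New Analysis of the Calibrated A-LR

### 3.1 Effective A-LR.

A gradient of age $k\ge0$ has weight $p_k=(1-\beta_1)\beta_1^k$ in $m_t$ and weight $q_k=(1-\beta_2)\beta_2^k$ in $v_t$. Let $\pi$ be a law with finite variance and no atom at zero, and let $a_0,a_1,\dots$ be i.i.d. with law $\pi$. Define

$$
\rho_k(a)=\sigma\Big(q_ka^2+\sum_{l\ne k}q_la_l^2\Big)^{1/2},\qquad u_\pi(a)=\sum_{k\ge0}p_k\,\mathbb E\,\mu(\rho_k(a)),\qquad w_\pi(a)=\frac{d}{da}\big(a\,u_\pi(a)\big).
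$$

Thus $u_\pi(a)$ is the average A-LR applied to a gradient entry of size $\sigma|a|$ while it stays in the momentum. The *effective A-LR* $w_\pi(a)$ is the response to a small change in that entry. Put $w=w_\nu$ and $b(a)=a\,w(a)$. For $a\sim\nu$, let

$$
\bar w=\mathbb E[a^2w(a)],\qquad \tau=\frac{\mathbb E[a^2w(a)]}{\sqrt{\mathbb E[a^2w(a)^2]}}. \tag{2}
$$

So $\tau$ is the correlation between $a$ and $b(a)$.

**Lemma 1 [Effective A-LR].** The function $w_\pi$ is even, takes values in $(0,\mu(0)]$, and depends on $\pi$ only through the law of $|a_0|$. Moreover, $\sup_a|w_\pi(a)-w_{\pi'}(a)|\le CW_1(\pi,\pi')$. For $a\sim\nu$, the variable $ab(a)$ and every nontrivial linear combination of $a$ and $b(a)$ are atomless. In particular, $0<\tau<1$.

### 3.2 Anisotropy Makes the Jacobian Nonsymmetric.

Freeze the residual $r$ and run the recursions for $m$ and $v$ to stationarity. The mean update direction is $\Psi(r)=\mathbb E[m\odot\mu(\sqrt v)]$. Let $\nu_j$ be the empirical law of column $j$ of $A$, and set

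$$
B_{ij}=A_{ij}\,w_{\nu_j}(A_{ij}).
$$

**Lemma 2 [Jacobian].** The field $\Psi$ is smooth near $0$, with $\Psi(0)=0$ and $D\Psi(0)=B^\top/n$.

*Proof.* For $\|r\|_\infty\le\sigma/2$, all gradient entries are bounded away from zero and infinity, so we may differentiate under the expectation. In coordinate $j$, write $g_k=A_{i_kj}(r_{i_k}+\sigma\xi_k)$ for the gradient of age $k$. Put $m=\sum p_kg_k$ and $\rho^2=\sum q_kg_k^2$. At $r=0$, $\rho$ does not depend on the signs $\xi_k$, so $\Psi(0)=0$. Next,

$$
\frac{\partial\,(m\mu(\rho))}{\partial g_k}=p_k\mu(\rho)+q_k\,mg_k\,\frac{\mu'(\rho)}{\rho}.
$$

Averaging over the signs replaces $mg_k$ by $p_kg_k^2$. Multiply by $\partial g_k/\partial r_i=A_{ij}\mathbf 1\{i_k=i\}$, take expectations and sum over $k$. The result is $A_{ij}w_{\nu_j}(A_{ij})/n$. ∎

The linearized mean dynamics is therefore $\dot r=-Kr$, where $K$ is the restriction of $AB^\top/n$ to the range of $A$. The matrix $J=B^\top A/n$ has the same eigenvalues as $K$, together with $d-N$ additional zeros.

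**Remark.** Suppose all coordinates share one A-LR, computed from $\|g_t\|^2/d$. The same calculation gives $J=A^\top DA/n$ with $D$ positive and diagonal, so all eigenvalues of $K$ are positive. Any instability is thus caused by anisotropy, even though the coordinates of our problem are statistically identical.

## 4 Convergence Analysis

We first locate the left edge of the spectrum. Define

$$
\lambda_*=\bar w\,(\sqrt\gamma-\tau)(\sqrt\gamma-\tau^{-1}). \tag{3}
$$

It is negative exactly when $\tau^2<\gamma<\tau^{-2}$.

**Theorem 3 [Spectral Edge].**

1. If $\lambda<\lambda_*$, then w.h.p. every eigenvalue of $K$ has real part greater than $\lambda$.
2. If $\lambda_*<\lambda\le0$, there is $c>0$ such that w.h.p. at least $cn$ eigenvalues of $K$ have real part less than $\lambda$.

Our main results concern the iterates of (1).

**Theorem 4 [Inside the Window].** Suppose $\tau^2<\gamma<\tau^{-2}$. Then w.h.p., for every $x_1$, $\eta$ and $\theta$,

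$$
\mathbb P_A\big(f(x_t)\to f^*\big)=0.
$$

**Theorem 5 [Outside the Window].** Suppose $\gamma<\tau^2$ or $\gamma>\tau^{-2}$. Then w.h.p. there is $c_A>0$ such that, for every $\theta$ and every $x_1$ with $f(x_1)-f^*\le c_A$,

$$
\lim_{\eta\to0}\mathbb P_A\big(f(x_t)\to f^*\big)=1.
$$

**Remark.** The proofs use the loss only near its minimizers. They apply unchanged to the Huber loss with threshold $2\sigma$, which is convex and smooth and has bounded gradients, as Tong et al. (2019) require. The A-LR is then bounded above and below.

## 5 How Calibration Sets the Window

The range of the A-LR gives an upper bound on the window.

**Corollary 6 [Narrow Range].** Suppose $\sigma|a|\le G$ almost surely under $\nu$, and let

$$
\kappa=\frac{\phi(G)}{\phi(0)\,\big(1-\sup_{0<s\le G}\chi(s)\big)}.
$$

Then $0<\tau^{-2}-1\le(\kappa-1)^2/(4\kappa)$. For SADAM this is $O(\beta^2G^2)$ as $\beta\to0$.

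For long memory, the width is determined by a local property of the activation.

**Corollary 7 [Long Memory].** As $\beta_2\to1$ with everything else fixed,

$$
\tau^{-2}-1=\Big(\tfrac94\big(\mathbb Ea^6-(\mathbb Ea^4)^2\big)\chi(\sigma)^2+o(1)\Big)(1-\beta_2)^2.
$$

For Gaussian features the leading coefficient is $\frac{27}{2}\chi(\sigma)^2$.

**Remark.** Give ADAM and SADAM the same maximal A-LR by taking $\epsilon=(\log2)/\beta$. With $y=\beta\sigma$, their elasticities are

$$
\frac{y}{y+\log 2}\qquad\text{and}\qquad\frac{y}{(1+e^{-y})\log(1+e^y)}.
$$

For small $y$, softplus makes the long-memory window four times narrower. For large $y$, both elasticities tend to one and the advantage disappears.

For Gaussian features and $\beta_2=0.999$, the leading term is at most $1.35\times10^{-5}$, so that window is very thin. Short memory or nearly sparse features make it wide.

**Corollary 8 [Wide Windows].**

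1. For ADAM with $\beta_1=\beta_2=0$ and Gaussian features, $\tau^{-2}\sim\frac13\sqrt{2/\pi}\;\sigma/\epsilon$ as $\epsilon\to0$.
2. Let $\phi$ be unbounded, as in ADAM and SADAM, and fix any $\sigma$, $\beta_1$ and $\beta_2>0$. For every $\gamma$, there is a mixture $\nu$ of two centered Gaussians for which $\gamma$ lies inside the window.

The Hessian $A^\top A/n$ has limiting condition number $\big((1+\sqrt\gamma)/(1-\sqrt\gamma)\big)^2$ for $\gamma<1$. Part 2 thus gives failure at the default hyper-parameters on random problems whose condition number is arbitrarily close to one.

## 6 Conclusion

On random least squares problems, anisotropy of the A-LR destabilizes the minimizer in the window $\tau^2<d/n<\tau^{-2}$. Calibration changes this window through the single correlation $\tau$, and no activation satisfying Assumption 1 removes it. Our results cover single-example gradients and two-point label noise. The convergence statement outside the window is local, and we do not treat the two endpoints. Where the iterates go inside the window remains open.

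## Appendix: Theoretical Analysis Details

We use the standard norm bound for sub-Gaussian matrices and the Bernstein and Hanson–Wright inequalities (Vershynin, 2018).

### A.1 Prepared Lemmas

**Proof of Lemma 1.** Differentiation gives

$$
w_\pi(a)=\sum_kp_k\,\mathbb E\Big[\mu(\rho_k)+\frac{q_k\sigma^2a^2}{\rho_k}\mu'(\rho_k)\Big]
=\sum_kp_k\,\mathbb E\Big[\mu(\rho_k)\Big(1-\chi(\rho_k)\frac{q_k\sigma^2a^2}{\rho_k^2}\Big)\Big]. \tag{4}
$$

This proves the first sentence of the lemma.

With $\rho=\sqrt{s^2+t^2}$, the $s$-derivative of $\mu(\rho)+t^2\mu'(\rho)/\rho$ has modulus at most $2|\mu'(\rho)|+\rho|\mu''(\rho)|$. This is bounded, by Cauchy's estimate in the sector. Replacing $(a_l)$ by $(a_l')$ changes $s=\sigma(\sum_{l\ne k}q_la_l^2)^{1/2}$ by at most $\sigma\sum_l\sqrt{q_l}\,|a_l-a_l'|$. An optimal coupling gives the $W_1$ bound.

We may assume $\vartheta<\pi/4$. If $a$ lies in the sector, so does $\rho_k(a)$. Hence $u_\nu$ is holomorphic there, and $b$ is real-analytic on $(0,\infty)$. Nonconstant analytic functions have countable level sets. Since $\nu$ is atomless and symmetric, it suffices to show that the functions in question are not constant on $(0,\infty)$.

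They all tend to $0$ at $0$, and $ab(a)>0$. If a nontrivial combination of $a$ and $b(a)$ vanished identically, then $w$ would be constant, and so would $u_\nu$. But $\mu$ is strictly decreasing and $p_0q_0>0$, so $u_\nu$ is strictly decreasing. Finally, $\tau<1$ is the strict Cauchy–Schwarz inequality. ∎

Let $B^0_{ij}=b(A_{ij})$ and $J^0=(B^0)^\top A/n$. The pairs $(A_{ij},B^0_{ij})$ are i.i.d., centered and sub-Gaussian, with $\mathbb E[ab(a)]=\bar w$ and $\mathbb E[b(a)^2]=\bar w^2/\tau^2$.

**Lemma 9.** W.h.p., $\|A\|,\|B\|,\|B^0\|\le C\sqrt n$ and $\|B-B^0\|\le\log^2n$. For each fixed $j$, $\sup_a|w_{\nu_j}(a)-w(a)|=O_P(n^{-1/2})$.

*Proof.* The distance $W_1(\nu_j,\nu)$ is the $L^1$ distance between the distribution functions, so its mean is $O(n^{-1/2})$. This gives the last claim by Lemma 1.

W.h.p. all $|A_{ij}|\le C\sqrt{\log n}$. The Dvoretzky–Kiefer–Wolfowitz inequality and a union bound then give $\max_jW_1(\nu_j,\nu)\le Cn^{-1/2}\log n$. Thus the entries of $B-B^0$ are at most $Cn^{-1/2}\log^{3/2}n$ in modulus. Given all the $|A_{ij}|$, these entries have fixed moduli and independent symmetric signs. Apply the sub-Gaussian norm bound to $B-B^0$, $A$ and $B^0$. ∎

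**Lemma 10 [Small Ball].** Let $a_1,\dots,a_n$ be i.i.d. with law $\nu$. For a real matrix $\Pi\ne0$, let $Q_0=\sum_{i,l}\Pi_{il}b(a_i)a_l$. Then

$$
\sup_{n,\Pi,c}\ \mathbb P\big(|Q_0-c|\le\delta\|\Pi\|_F\big)\to0\qquad\text{as }\delta\to0.
$$

*Proof.* We begin with linear forms. Let $X_i$ be i.i.d. copies of a random vector $X$ with finite third moment, such that $\langle y,X\rangle$ is atomless for all $y\ne0$. Then, uniformly in $c$ and in $y=(y_i)\ne0$,

$$
\mathbb P\Big(\Big|\sum_i\langle y_i,X_i\rangle-c\Big|\le\delta\|y\|\Big)\to0. \tag{5}
$$

Indeed, if some $\|y_i\|\ge\sqrt\delta\|y\|$, condition on the other terms and use atomlessness and compactness of the unit sphere. Otherwise the Berry–Esseen theorem bounds the probability by $C\sqrt\delta$.

Now let $\|\Pi\|_F=1$. Suppose first that the off-diagonal part of $\Pi$ has Frobenius norm at most $\sqrt\delta$. By Chebyshev's inequality, its contribution to $Q_0$ exceeds $\delta^{1/4}$ in modulus with probability $O(\sqrt\delta)$. Apply (5) to the diagonal part, with $X=ab(a)$.

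Otherwise, a random partition shows that some index set $I$ satisfies $\sum_{i\in I,l\notin I}(\Pi_{il}^2+\Pi_{li}^2)\ge\delta/2$. We decouple as in Costello et al. (2006). Take independent copies $a_i'$ and put $X_i=(\tilde a_i,\tilde b_i)=(a_i-a_i',\,b(a_i)-b(a_i'))$. Two applications of Cauchy–Schwarz give

$$
\mathbb P(|Q_0-c|\le\delta)^4\le\mathbb P(|S|\le4\delta),\qquad S=\sum_{i\in I,\,l\notin I}\big(\Pi_{il}\tilde b_i\tilde a_l+\Pi_{li}\tilde a_i\tilde b_l\big).
$$

Write $S=\langle X_I,TX_{I^c}\rangle$, where $\|T\|_F^2\ge\delta/2$. Let $\mathbf g$ be an independent standard Gaussian vector, and let $h=\delta^{1/10}$. Consider the chain

$$
|S|\ge h\|TX_{I^c}\|\ge h^2|\langle T^\top\mathbf g,X_{I^c}\rangle|\ge h^3\|T^\top\mathbf g\|\ge h^4\|T\|_F.
$$

Each inequality fails with probability tending to zero uniformly. The first and third follow from (5), and the second from a Gaussian tail bound. The fourth follows from $\mathbb Ee^{-t\|T^\top\mathbf g\|^2}\le(1+2t\|T\|_F^2)^{-1/2}$. For small $\delta$, $h^4\|T\|_F>4\delta$. ∎

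**Lemma 11.** Let $\bar B_{ij}=A_{ij}u_{\nu_j}(A_{ij})$. W.h.p., $\operatorname{rank}(A\bar B^\top)\ge N-\sqrt n-1$.

*Proof.* Condition on all the $|A_{ij}|$. Each of $A_j$ and $\bar B_j$ has nonzero entries with independent signs. Such a vector lies in a given $k$-dimensional subspace with probability at most $2^{k-n}$, since on that subspace some $k$ coordinates determine the others.

Add the terms of $A\bar B^\top=\sum_jA_j\bar B_j^\top$ one at a time. Suppose the current rank is at most $n-\sqrt n$. Except with probability $2^{1-\sqrt n}$, the next $A_j$ avoids the column space and $\bar B_j$ avoids the row space, so the rank increases by one. In any step, the rank falls by at most one. A union bound finishes the proof. ∎

### A.2 No Eigenvalue Lies Beyond the Edge

We use the following case of the sharp matrix concentration theorem of Brailovskaya and van Handel (2024, §2.3.2).

> Let $X=Z_0+\sum Z_i$ be self-adjoint of size proportional to $n$, with $Z_0$ deterministic and the $Z_i$ independent and centered. Suppose $\|\mathbb E(X-Z_0)^2\|=O(1)$. Suppose also that $\max_i\|Z_i\|$ and the norm of the covariance matrix of the entries are $O(n^{-c})$ for some $c>0$. Then w.h.p. the spectrum of $X$ lies within $o(1)$ of that of $X_{\rm free}$.

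Here $X_{\rm free}$ is obtained by writing the Gaussian matrix with the same mean and covariance in terms of independent standard Gaussians, and replacing those by free semicircular variables.

**Proof of Theorem 3, part 1.** First let $\gamma\le1$, and fix $z\in\mathbb C$ with $\operatorname{Re}z<\lambda_*$. Write

$$
z=\bar w\big(1+\gamma+\sqrt\gamma(\zeta+\zeta^{-1})\big),\qquad0<|\zeta|\le1. \tag{6}
$$

If $|\zeta|\ge\tau$, then $\operatorname{Re}(\zeta+\zeta^{-1})\ge-\tau-\tau^{-1}$, which would give $\operatorname{Re}z\ge\lambda_*$. Hence $|\zeta|<\tau$. Put

$$
W=\frac1{\sqrt n}\begin{pmatrix}0&(B^0)^\top\\A&0\end{pmatrix},\qquad L=\begin{pmatrix}zI_d&0\\0&I_n\end{pmatrix}+W.
$$

Replace by zero each pair $(A_{ij},B^0_{ij})$ with $|A_{ij}|>\log n$. W.h.p. this changes nothing. It preserves the zero means and changes the second moments by $o(1)$. The quoted theorem now applies to the self-adjoint dilation of $L$.

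We bound $L_{\rm free}^{-1}$ by a Fock space factorization, in the spirit of Lehner (1999). Write $W_{\rm free}=P+Q$, where $P=\sum C_k\otimes\ell_k$ and $Q=\sum C_k\otimes\ell_k^*$. Here the $C_k$ are real matrices and the creation operators satisfy $\ell_k^*\ell_l=\delta_{kl}$. Set

$$
\alpha_2=1+\sqrt\gamma\,\zeta,\qquad\alpha_1=\frac{\zeta}{\bar w\sqrt\gamma\,\alpha_2},\qquad M=\operatorname{diag}(\alpha_1I_d,\alpha_2I_n).
$$

Then

$$
QMP=\mathbb E[WMW]=\operatorname{diag}(\bar w\alpha_2I_d,\ \bar w\gamma\alpha_1I_n)+o(1).
$$

Since $\alpha_1^{-1}+\bar w\alpha_2=z$ and $\alpha_2^{-1}+\bar w\gamma\alpha_1=1$, we obtain

$$
L_{\rm free}=(1+QM)M^{-1}(1+MP)+o(1).
$$

For a matrix $Y$, $(MP)^*Y(MP)=\mathbb E[W^*M^*YMW]$. Up to $o(1)$, this map sends $\operatorname{diag}(y_1I,y_2I)$ to

$$
\operatorname{diag}\big(|\alpha_2|^2y_2I,\ \gamma\bar w^2\tau^{-2}|\alpha_1|^2y_1I\big).
$$

Applying it twice to the identity gives $\|(MP)^2\|=|\zeta|/\tau+o(1)$. The same calculation with $(QM)Y(QM)^*$ gives $\|(QM)^2\|=|\zeta|/\tau+o(1)$. Both limits are less than one, so the two outer factors have bounded inverses.

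It follows that $\|L^{-1}\|\le C(z)$ w.h.p. The upper left block of $L^{-1}$ is $(z-J^0)^{-1}$. By Lemma 9, w.h.p. $J$ has no eigenvalue in a fixed disc around $z$. Finitely many such discs cover $\{|z|\le C,\ \operatorname{Re}z\le\lambda\}$, and $\|J\|\le C$ w.h.p.

For $\gamma>1$, apply the resolvent bound to $A^\top$, whose aspect ratio tends to $1/\gamma$. The transpose of $A(B^0)^\top/n$ is $d/n$ times the matrix $J^0$ built from $A^\top$. Formula (3) satisfies $\gamma\lambda_*(1/\gamma)=\lambda_*(\gamma)$, so the same argument applies to $K$. ∎

### A.3 Eigenvalues Reach the Edge

Eigenvalues of non-normal matrices can move far under small perturbations, so Lemma 9 alone does not let us replace $J$ by $J^0$ here. We estimate $\det(J-z)$ directly.

**Proof of Theorem 3, part 2.** Fix a real $z\in(\lambda_*,\lambda)$, so $z<0$. By avoiding a countable set of $z$, we may assume that $J-z$ and its principal submatrices are almost surely invertible for all $n$.

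**Step 1: the limiting singular values.** By the moment method, normalized traces of words in $J^0$ and $(J^0)^\top$ converge in probability. The limits depend only on $\gamma$ and the covariance of $(a,b(a))$; see Bhattacharjee et al. (2021). By Lemma 9, $J$ has the same limits.

To identify them, take $A$ and $Z$ independent and standard Gaussian. Replace $B^0$ by $\bar wA+\varsigma Z$, where $\varsigma^2=\bar w^2(\tau^{-2}-1)$. With $H=A^\top A/n$, the resulting matrix has the law of $\bar wH+\varsigma\sqrt{d/n}\,GH^{1/2}$. Here $G$ is an independent $d\times d$ matrix with i.i.d. $N(0,1/d)$ entries. By asymptotic freeness the limit is

$$
\mathsf j=\bar w\mathsf h+\varsigma\sqrt\gamma\,\mathsf c\,\mathsf h^{1/2},
$$

where $\mathsf h$ has the Marchenko–Pastur law $\mathrm{MP}_\gamma$ and $\mathsf c$ is a circular element free from it. Rotation invariance of $\mathsf c$ gives

$$
\frac1d\operatorname{tr}J^k\to\int(\bar wx)^k\,d\mathrm{MP}_\gamma(x)\qquad\text{for every }k. \tag{7}
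$$

The empirical law of the singular values of $J-z$ converges to the law $\omega$ of $|\mathsf j-z|$. Factor

$$
\mathsf j-z=(1+\mathsf t)(\bar w\mathsf h-z),\qquad\mathsf t=\varsigma\sqrt\gamma\,\mathsf c\,\mathsf h^{1/2}(\bar w\mathsf h-z)^{-1}.
$$

The element $\mathsf t$ is R-diagonal. Also $\|\mathsf t^{-1}\|_2=\infty$, because $\mathsf t\mathsf t^*\le C\mathsf c\mathsf c^*$ and $\|\mathsf c^{-1}\|_2=\infty$. In (6) we now have $-1<\zeta<-\tau$. The measure $x\,d\mathrm{MP}_\gamma(x)$ is the semicircle law with mean $1+\gamma$ and variance $\gamma$. Differentiating its Stieltjes transform gives

$$
\|\mathsf t\|_2^2=\varsigma^2\gamma\int\frac{x\,d\mathrm{MP}_\gamma(x)}{(\bar wx-z)^2}=\frac{\tau^{-2}-1}{\zeta^{-2}-1}>1.
$$

We use two known facts about an R-diagonal element with $\|\mathsf t^{-1}\|_2=\infty$ and $\|\mathsf t\|_2>1$.

- Its Brown measure is rotation invariant, and its support is the disc of radius $\|\mathsf t\|_2$ (Haagerup and Larsen, 2000, Theorem 4.4). So the Fuglede–Kadison log-determinant of $1+\mathsf t$ is the integral of $\max(\log|x|,0)$ against this measure, which is positive.
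- The Stieltjes transform of the symmetrized law of $|1+\mathsf t|$ is bounded away from zero at $iy$ as $y\downarrow0$ (Bao et al., 2019, Theorem 2.2 and Remark 1.7). So $\|(1+\mathsf t)^{-1}\|_2=\infty$.

The factor $\bar w\mathsf h-z$ is bounded with bounded inverse, and the determinant is multiplicative. Therefore

$$
\int\log s\,d\omega>\int\log|\bar wx-z|\,d\mathrm{MP}_\gamma(x),\qquad\int s^{-2}\,d\omega=\infty. \tag{8}
$$

**Step 2: w.h.p. $s_d(J-z)\ge n^{-3}$.** We separate sparse from spread vectors, following Rudelson and Vershynin (2008). Fix $j$. Let $A',B'$ omit column $j$, and put

$$
J'=B'^\top A'/n,\qquad\Pi=I-A'(J'-z)^{-1}B'^\top/n,\qquad Q=B_j^\top\Pi A_j,\qquad Q_0=(B_j^0)^\top\Pi A_j.
$$

Each column of $B$ depends only on the same column of $A$, so $\Pi$ is independent of $A_j$. We claim that the event $\mathcal B=\{|Q-nz|\le\|\Pi\|_F/n\}$ has probability $o(1)$.

First, $B'^\top\Pi A'/n=-zI-z^2(J'-z)^{-1}$. The singular values of $J'-z$ also have limiting law $\omega$. The second part of (8) thus yields

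$$
\|\Pi\|_F/\sqrt n\to\infty\quad\text{in probability}. \tag{9}
$$

Next write $a_i=A_{ij}$ and $\Delta_i=(w_{\nu_j}-w)(a_i)$, so that $Q-Q_0=\sum_{i,l}\Pi_{il}\Delta_ia_ia_l$. Let $\Delta=\max_i|\Delta_i|$ and $M_4=n^{-1}\sum a_i^4$. Given $\Pi$ and the multiset of the $|a_i|$, the column is a uniformly random signed permutation.

By the independence of the signs, the off-diagonal part has conditional second moment at most $2\Delta^2M_4\|\Pi\|_F^2$. By exchangeability, the diagonal part has conditional second moment at most $\Delta^2M_4\big(2\|\Pi\|_F^2+(\operatorname{tr}\Pi)^2\big)$. Together with Lemma 9 and a variance bound for $Q_0$, this gives

$$
Q-Q_0=O_P(n^{-1/2})\big(\|\Pi\|_F+|\operatorname{tr}\Pi|\big),\qquad Q_0=\bar w\operatorname{tr}\Pi+O_P(\|\Pi\|_F).
$$

On $\mathcal B$, these relations force $|\operatorname{tr}\Pi|=O_P(n+\|\Pi\|_F)$. By (9), it follows that $Q_0-nz=o_P(\|\Pi\|_F)$ on $\mathcal B$. Lemma 10 proves the claim.

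Let $x=(J-z)^{-1}e_j$. Block elimination gives

$$
Ax=\frac{n\,\Pi A_j}{Q-nz},\qquad zx=\frac{B^\top Ax}{n}-e_j.
$$

Outside $\mathcal B$, and under the bounds of Lemma 9, we therefore have $\|x\|\le Cn^2$. The columns are exchangeable. By Markov's inequality, w.h.p. all but $o(d)$ columns of $(J-z)^{-1}$ have norm at most $Cn^2$.

Suppose a unit vector $y$ satisfies $\|(J-z)^\top y\|<n^{-3}$. Pairing with these columns gives $|y_j|\le C/n$ for all but $o(d)$ indices. So $y$ is within $o(1)$ of a unit vector with $o(d)$ nonzero entries.

For a fixed unit vector $y'$, $y'^\top J^0y'$ is an average of $n$ i.i.d. sub-exponential variables with mean $\bar w$. Apply Bernstein's inequality on a $1/4$-net for each support of size $\lfloor\delta d\rfloor$. There are at most $\binom d{\lfloor\delta d\rfloor}9^{\delta d}$ net points. For small fixed $\delta$, it follows that w.h.p. $y'^\top J^0y'\ge\bar w/2$ for all $\delta d$-sparse unit vectors $y'$. Hence $y^\top(J-z)y\ge\bar w/2-o(1)$, a contradiction.

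**Step 3: the intermediate singular values.** We adapt the argument of Tao and Vu (2010). Let $n^{0.9}\le k\le N/4$, and let $T$ consist of the first $d-k$ rows of $J^0-z$. For $j\le d-k$, define

$$
\mathcal N_j=\{x\in\mathbb R^d:\ x_j=0,\ (Tx)_l=0\text{ for all }l\ne j\}.
$$

This space has dimension at least $k$. Both $\mathcal N_j$ and $A\mathcal N_j$ are independent of column $j$.

Split $x\in\mathcal N_j$ into its first $d-k$ coordinates $x'$ and the rest $x''$. The equations $zx_l=(B_l^0)^\top Ax/n$ give $\|x'\|\le C\|Ax\|/\sqrt n$. W.h.p. the last $\lfloor N/4\rfloor$ columns of $A$ have least singular value at least $c\sqrt n$ (Bai and Yin, 1993). So $\|x''\|\le C(\|Ax\|/\sqrt n+\|x'\|)$. Thus $\|Ax\|\ge c\sqrt n\|x\|$ on $\mathcal N_j$, and $\dim A\mathcal N_j\ge k$.

The distance from row $j$ of $T$ to the span of the other rows is therefore at least

$$
\sup_{0\ne x\in\mathcal N_j}\frac{|(B_j^0)^\top Ax|}{n\|x\|}\ge\frac c{\sqrt n}\big\|\operatorname{Proj}_{A\mathcal N_j}B_j^0\big\|\ge c'\sqrt{k/n}.
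$$

By Hanson–Wright, the last inequality fails with probability at most $2e^{-ck}$, so w.h.p. it holds for all $j$ and $k$.

The sum of the inverse squares of these distances equals $\sum_is_i(T)^{-2}$. Hence $k\,s_{d-2k}(T)^{-2}\le Cn^2/k$, and $s_{d-2k}(J^0-z)\ge ck/n$. Since $\|J-J^0\|=o(n^{-0.1})$, the same bound holds for $J-z$ with a smaller $c$.

Together with Step 2, this shows that $d^{-1}\sum_i\log^2s_i(J-z)$ is bounded w.h.p. The logarithm is thus uniformly integrable, and

$$
\frac1d\log|\det(J-z)|\to\int\log s\,d\omega\quad\text{in probability}. \tag{10}
$$

**Step 4: counting eigenvalues.** Suppose the assertion fails for every $c>0$. We can then choose realizations along a subsequence for which $\|J\|\le C$, the limits (7) and (10) hold, and only $o(n)$ eigenvalues have real part less than $\lambda$. Along a further subsequence, the empirical eigenvalue laws converge to a compactly supported law $\varrho$ on $\{\operatorname{Re}x\ge\lambda\}$.

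By (7), the logarithmic potentials of $\varrho$ and of the law of $\bar w\mathsf h$ agree outside a large disc. Both are harmonic on the union of that exterior with $\{\operatorname{Re}x<\lambda\}$. This union is connected, so they agree at $z$. Upper semicontinuity of the logarithm and (10) give

$$
\int\log s\,d\omega\le\int\log|x-z|\,d\varrho(x)=\int\log|\bar wx-z|\,d\mathrm{MP}_\gamma(x).
$$

This contradicts (8). ∎

### A.4 From the Spectrum to the Iterates

Fix $A$; constants may now depend on it. Write $y_t=(m_t,v_t)$ and $F(m,v)=m\odot\mu(\sqrt v)$, so that $r_{t+1}=r_t-\eta_tAF(y_t)$. Let $\mathcal F_t$ be generated by the first $t$ samples. We remove the memory with a Poisson equation (Benveniste et al., 1990).

When $\|r\|_\infty\le\sigma/2$, the gradient entries have moduli in some interval $[c_0,C_0]$ with $c_0>0$. For such residuals, the compact set

$$
\mathcal Y=\big\{(m,v):\ |m_j|\le2C_0,\ \ (1-\beta_2)c_0^2/2\le v_j\le2C_0^2\ \text{ for all }j\big\}
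$$

is invariant, and it is entered in finitely many steps from any state. It is entered in one step from $y_0=0$.

Let $Y_k(r,y)$ be the state after $k$ steps from $y\in\mathcal Y$, with the residual frozen at $r$. Couple it to the stationary state by sharing the last $k$ samples. The two states, and their derivatives in $(r,y)$, differ by $O(\max(\beta_1,\beta_2)^k)$. Hence

$$
U(r,y)=\sum_{k\ge1}\big(\mathbb EF(Y_k(r,y))-\Psi(r)\big)
$$

is bounded and Lipschitz. Define

$$
\varepsilon_t=F(y_t)+U(r_t,y_t)-\Psi(r_t)-U(r_t,y_{t-1}),\qquad\tilde r_t=r_t-\eta_tAU(r_t,y_{t-1}).
$$

When $(r_t,y_{t-1})$ is outside the domain of $U$, set $\varepsilon_t=0$ and $\tilde r_t=r_t$. The $\varepsilon_t$ are bounded martingale differences. Whenever $\|r_t\|_\infty\le\sigma/3$, $y_{t-1}\in\mathcal Y$ and $\eta_t$ is small,

$$
\tilde r_{t+1}=\tilde r_t-\eta_tA\big(\Psi(\tilde r_t)+\varepsilon_t\big)+O(\eta_t^2+\eta_t/t). \tag{11}
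$$

**Proof of Theorem 5.** Here $\lambda_*>0$, so w.h.p. all eigenvalues of $K$ have positive real part. Lyapunov's equation gives a positive definite quadratic form $V$ on the range of $A$ and a level $\ell>0$ such that, on $\{V\le3\ell\}$,

$$
\|r\|_\infty\le\sigma/4\qquad\text{and}\qquad\langle\nabla V(r),A\Psi(r)\rangle\ge cV(r).
$$

Let $V(r_1)\le\ell$ and let $\eta$ be small. Then $V(\tilde r_2)\le\ell+O(\eta)$. Until $\tilde r_t$ leaves $\{V\le3\ell\}$, (11) gives

$$
V(\tilde r_{t+1})\le(1-c\eta_t)V(\tilde r_t)-\eta_t\langle\nabla V(\tilde r_t),A\varepsilon_t\rangle+C(\eta_t^2+\eta_t/t).
$$

The last terms sum to $O(\eta)$. By Doob's inequality, the stopped martingale exceeds $\ell$ with probability $O(\eta^2)$. So with probability $1-O(\eta^2)$ there is no exit. On that event, the Robbins–Siegmund lemma and $\sum\eta_t=\infty$ give $V(\tilde r_t)\to0$ almost surely. Hence $r_t\to0$. ∎

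For Theorem 4 we use the following case of Raimond and Tarrès (2023, Theorem 2.2.4 and Remark 2.12).

> Let $X_{t+1}=X_t+\eta_t(\Phi(X_t)+\varepsilon_t+\delta_t)$ be adapted, with $\eta_t$ as in Section 2 and with bounded martingale differences $\varepsilon_t$. Let $\Phi$ be $C^2$ near $0$, with $\Phi(0)=0$. Let $P^+\ne0$ be the spectral projection onto the eigenvalues of $D\Phi(0)$ with positive real part. Suppose that for some $k$, on an event $\Gamma$,
> $$\sum_t\|\delta_t\|^2<\infty,\qquad\liminf_t\ \mathbb E\Big[\sum_{l=1}^k\|P^+\varepsilon_{t+l}\|^2\,\Big|\,\mathcal F_t\Big]>0.$$
> Then $\Gamma\cap\{X_t\to0\}$ has probability zero.

**Proof of Theorem 4.** Apply this result to $\tilde r_t$ in the range of $A$, with $\Phi=-A\Psi$, noise $-A\varepsilon_t$ and $\Gamma=\{r_t\to0\}$. On $\Gamma$, we have $\tilde r_t\to0$, and (11) eventually holds. Thus $\delta_t=O(\eta_t+1/t)$ is square summable. It remains to check the condition on the noise.

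By Theorem 3, $P^+$ has rank at least $cn$ w.h.p., so its kernel has dimension at most $N-cn$. By Lemma 11, some index $i$ then satisfies $P^+A\bar B^\top e_i\ne0$.

Consider the chain frozen at $r=0$. The signs of future gradients are independent of all the $v$'s, so

$$
F(y_t)+U(0,y_t)=m_t\odot\sum_{l\ge0}\beta_1^l\,\mathbb E\big[\mu(\sqrt{v_{t+l}})\mid v_t\big].
$$

The sign $\xi_t$ enters $\varepsilon_t$ only through the term $(1-\beta_1)\sigma\xi_t\mathbf a_{i_t}$ of $m_t$. By the definition of $u_{\nu_j}$, it follows that

$$
\mathbb E\big[\xi_k\mathbf 1\{i_k=i\}\,\varepsilon_k\big]\to\frac\sigma n\bar B^\top e_i\qquad\text{as }k\to\infty,
$$

uniformly over initial states in $\mathcal Y$. So for some fixed $k$, the frozen chain has $\mathbb E\|P^+A\varepsilon_k\|^2\ge c>0$ from every such state.

On $\Gamma$, the next $k$ steps of the actual chain approach those of the frozen chain as $t\to\infty$, uniformly over the finitely many sample sequences. The noise condition follows, and $\mathbb P_A(\Gamma)=0$. ∎

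### A.5 The Width of the Window

Let $\mathbb E_*$ and $\operatorname{Var}_*$ refer to the probability law $a^2\nu(da)$. By (2),

$$
\tau^{-2}-1=\operatorname{Var}_*(w)/(\mathbb E_*w)^2. \tag{12}
$$

**Proof of Corollary 6.** All $\rho_k\le G$, so (4) places $w$ in $[\mu(0)/\kappa,\mu(0)]$. For a variable in $[l,\kappa l]$, the inequality $\mathbb E_*[(\kappa l-w)(w-l)]\ge0$ bounds (12) by $(\kappa-1)^2/(4\kappa)$. For softplus, $\kappa=1+O(\beta G)$. ∎

**Proof of Corollary 7.** Let $h(v)=\mu(\sqrt v)$, $V_k=\sigma^2\sum_{l\ne k}q_la_l^2$ and $t_k=q_k\sigma^2a^2$. By (4),

$$
w(a)-w(0)=\sum_kp_k\,\mathbb E\big[h(V_k+t_k)-h(V_k)+2t_kh'(V_k+t_k)\big].
$$

The integrand is bounded by $\mu(0)$ in modulus. As $\beta_2\to1$, $V_k\to\sigma^2$ in probability. Bernstein's inequality gives $\mathbb P(V_k<\sigma^2/2)\le e^{-c/(1-\beta_2)}$, uniformly in $k$. On the complementary event $h'$ is bounded. Therefore

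$$
\frac{w(a)-w(0)}{1-\beta_2}\to3\sigma^2h'(\sigma^2)a^2=-\tfrac32\chi(\sigma)\mu(\sigma)a^2,
$$

with the left side dominated by $C(1+a^2)$. Also $\mathbb E_*w\to\mu(\sigma)$ and $\operatorname{Var}_*(a^2)=\mathbb Ea^6-(\mathbb Ea^4)^2$. Substitute in (12). ∎

**Proof of Corollary 8.** In part 1, $w(a)$ is proportional to $(|a|+\delta)^{-2}$, where $\delta=\epsilon/\sigma$. As $\delta\to0$,

$$
\mathbb E\frac{a^2}{(|a|+\delta)^2}\to1,\qquad\delta\,\mathbb E\frac{a^2}{(|a|+\delta)^4}\to\sqrt{\frac2\pi}\int_0^\infty\frac{x^2\,dx}{(1+x)^4}=\frac13\sqrt{\frac2\pi}.
$$

For part 2, choose $s>0$ with $s^2<\min(\gamma,1/\gamma)$. Let $\pi=N(0,s^2)$ and

$$
\nu=(1-p)\,\pi+p\,N\Big(0,\frac{1-(1-p)s^2}{p}\Big).
$$

This law satisfies Assumption 2. As $p\to0$, $W_1(\nu,\pi)=O(\sqrt p)$, so $w_\nu\to w_\pi$ uniformly by Lemma 1.

Since $\phi$ is unbounded and every $q_k$ is positive, $w_\pi(a)\le\sum_kp_k\mu(\sigma\sqrt{q_k}|a|)\to0$ as $|a|\to\infty$. The wide component therefore contributes $o(1)$ to both expectations in (2). By Cauchy–Schwarz,

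$$
\tau\to\frac{\mathbb E_\pi[a^2w_\pi]}{\sqrt{\mathbb E_\pi[a^2w_\pi^2]}}\le s.
$$

Thus $\tau^2<\gamma<\tau^{-2}$ for small $p$. ∎
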